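# A short proof of logarithmic sample bounds for Sample Average Approximation with a budget constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bugg and Aswani showed that Sample Average Approximation (SAA) solves Lipschitz single-index problems with an $\ell_1$ constraint using a number of samples that is logarithmic in the dimension. The usual proof combines symmetrization, the contraction lemma, a maximal inequality, and McDiarmid's inequality. We replace all four by one induction on the sample size, which rests on an elementary inequality between maxima. The hypotheses are unchanged, and the sample bound is slightly smaller. The same induction covers nuclear norm constraints.

*Keywords:* Sample average approximation; Sample bounds; Potential functions

## 1. Introduction

Let $\xi\in\Xi$ be a random variable and let $\mathcal X\subset\mathbb R^p$ be a deterministic set. We study the stochastic optimization problem

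$$\min_{x\in\mathcal X}\{F(x):=\mathbb E_\xi f(x,\xi)\},\tag{1}$$

and we write $x^*$ for an optimal solution. Given independent copies $\xi_1,\dots,\xi_n$ of $\xi$, Sample Average Approximation (SAA) returns an optimal solution $\hat x_n$ of

$$\min_{x\in\mathcal X}\Big\{F_n(x):=\frac1n\sum_{i=1}^n f(x,\xi_i)\Big\}.\tag{2}$$

As in [4], both minima are taken to be attained.

### 1.1. Sample bounds

For a tolerance $\delta>0$ and a failure probability $\alpha\in(0,1]$, a sample bound tells us which values of $n$ guarantee

$$\mathbb P\big(F(\hat x_n)-F(x^*)\le\delta\big)\ge1-\alpha.\tag{3}$$

The classical bounds for generic problems grow linearly with $p$ [16]. Bugg and Aswani [4] considered the budget-constrained single-index model

$$f(x,\xi)=g(\xi^{\mathsf T}x),\qquad \mathcal X=\{x\in\mathcal S:\|x\|_1\le\lambda\},\qquad \|\xi\|_\infty\le C\ \text{ on }\Xi,\tag{4}$$

where $g:\mathbb R\to\mathbb R$ is $L$-Lipschitz, $\mathcal S\subseteq\mathbb R^p$ is arbitrary, and $\lambda,L,C>0$. Neither $g$ nor $\mathcal S$ has to be convex. Their main result [4, Proposition 4] is that (3) holds once

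$$n\ge\Big(\frac{4\lambda LC}{\delta}\Big)^2\Big(2\log\frac2\alpha+2\log 2p\Big)=32\Big(\frac{\lambda LC}{\delta}\Big)^2\log\frac{4p}{\alpha}.\tag{5}$$

### 1.2. Contributions and outline

We prove this result from first principles, with $2p$ in place of $4p$. Section 2 gives a deterministic inequality for the change in an optimal value when one term is added to the objective. Section 3 iterates it to obtain the sample bound. These two sections contain the whole proof, and they invoke no concentration or comparison theorem.

Section 4 gives two further uses of the method. The first is the Rademacher complexity estimate that [4, Proposition 4] states alongside (5). Our proof of (5) does not need this estimate, and its printed form requires a small correction, which we explain there. The second is the sample bound for nuclear norm constraints [4, Proposition 6]. We do not revisit the variants in [4, Propositions 5, 7 and 8].

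### 1.3. Comparison to other proofs

The proof in [4] follows the standard route of learning theory [2], [15, Chapter 26], which controls $F_n-F$ uniformly on $\mathcal X$. McDiarmid's inequality [13] reduces the uniform deviation to its mean. Symmetrization bounds that mean by introducing a second sample and random signs. The contraction lemma [11,14] removes $g$, and a maximal inequality bounds the remaining linear process [7]. Finally, Hoeffding's inequality [6] handles the point $x^*$. When written out, the concentration, contraction and maximal inequalities each require a separate pass through the $n$ samples.

The shortest variant we know performs symmetrization and contraction inside an exponential moment. This avoids McDiarmid's inequality, but it still needs the second sample and the random signs, and it needs the stronger contraction principle for convex functions of the supremum [11, Theorem 4.12]. More recent results concern other settings: the SAA bounds of [12] assume convexity, and the contraction principle without symmetrization in [9] is for sums with independent centered scalar multipliers.

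Our argument never bounds a uniform deviation. It follows only the best of the points whose optimality gap exceeds $\delta$. Each such point loses more than $\delta$ to $x^*$ on a fresh sample, on average. Consequently the objective does not have to be centered, and nothing has to be symmetrized.

Several ingredients come from earlier work. Comparing the suboptimal points with $x^*$ is the approach of [10] for finite feasible sets. The one-line inequality (6) below is the pairing step in the proof of the contraction lemma, and Meir and Zhang [14] also carry an additive term through their induction. Linear perturbations and comparison with the previous optimizer are familiar from follow-the-perturbed-leader algorithms [8,18]. Hyperbolic cosine and related potentials are standard [5,17], and bounding an exponential by its chord goes back to [6]. To the best of our knowledge, the new step is Proposition 1 and its use on the suboptimal set.

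## 2. Tilted value functions

We first remove the scale parameters.

**Assumption.** In all proofs, $\lambda=L=C=1$.

This costs no generality, since we may replace $x$, $\xi$, $g(t)$ and $\delta$ by $x/\lambda$, $\xi/C$, $g(\lambda Ct)/(\lambda LC)$ and $\delta/(\lambda LC)$.

Let $T\subset\mathbb R^p$ be finite and nonempty. The *tilted value function* of an objective $A:T\to\mathbb R$ is

$$V(u)=\max_{x\in T}\{A(x)+u^{\mathsf T}x\}.$$

For all $x,y\in T$ and $a\in\mathbb R^p$, it satisfies

$$A(x)+A(y)+|a^{\mathsf T}(x-y)|\le V(a)+V(-a).\tag{6}$$

Indeed, after exchanging $x$ and $y$ if necessary, the left side equals $(A(x)+a^{\mathsf T}x)+(A(y)-a^{\mathsf T}y)$.

**Proposition 1.** *Let $y$ maximize $A$ over $T$, and suppose that $h:T\to\mathbb R$ satisfies $h(x)\le h(y)+|a^{\mathsf T}(x-y)|$ for all $x\in T$. Then*

$$\max_{x\in T}\{A(x)+h(x)\}\le\tfrac12\big(V(0)+2h(y)\big)+\tfrac14V(4a)+\tfrac14V(-4a).\tag{7}$$

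**Proof.** Every $x\in T$ has $A(x)\le A(y)=V(0)$, and so

$$A(x)+h(x)\le\tfrac12\big(A(y)+2h(y)\big)+\tfrac14\big(A(x)+A(y)+|4a^{\mathsf T}(x-y)|\big).$$

Apply (6) with $4a$ in place of $a$. □

The right side of (7) evaluates the new term $h$ only at the old optimizer. Any gain from moving to a new optimizer is paid for by two linear tilts of the old objective. The weights sum to one, so the inequality can be exponentiated using convexity.

To keep track of the tilts, we use the potential

$$W(u)=2\sum_{j=1}^p\cosh(\theta u_j),$$

where $\theta>0$ is a parameter. For all $u\in\mathbb R^p$, $x\in\mathcal X$, $\xi\in\Xi$ and $t\ge0$, we have

$$e^{\theta u^{\mathsf T}x}\le W(u),\qquad W(u+t\xi)+W(u-t\xi)\le2\cosh(\theta t)\,W(u).\tag{8}$$

The first inequality holds because $u^{\mathsf T}x\le\|u\|_\infty$. The second follows from $|\xi_j|\le1$ for each coordinate $j$ and the identity $\cosh(v+w)+\cosh(v-w)=2\cosh v\cosh w$.

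## 3. The logarithmic sample bound

We now add the samples one at a time.

**Proposition 2.** *For the model (4), every $n\ge1$ and $\delta>0$ satisfy*

$$\mathbb P\big(F(\hat x_n)-F(x^*)>\delta\big)\le2p\exp\Big(-\frac{n\delta^2}{32(\lambda LC)^2}\Big).\tag{9}$$

*Hence (3) holds when $n\ge32(\lambda LC/\delta)^2\log(2p/\alpha)$, and in particular under (5).*

**Proof.** Define

$$\mathcal B=\{x\in\mathcal X:F(x)-F(x^*)>\delta\},\qquad h(x,\xi)=g(\xi^{\mathsf T}x^*)-g(\xi^{\mathsf T}x).$$

We may assume $\mathcal B$ is nonempty. For $x\in\mathcal B$ we have $|h(x,\xi)|\le2$ and $\mathbb E_\xi h(x,\xi)<-\delta$, so $\delta<2$. Choose $\theta>0$ with $\tanh4\theta=\delta/4$, and set

$$c=\cosh4\theta,\qquad s=\sinh4\theta,\qquad \rho=c-\delta s/4=\sqrt{1-\delta^2/16}.$$

Fix a finite nonempty set $T\subseteq\mathcal B$, and let

$$V_k(u)=\max_{x\in T}\Big\{u^{\mathsf T}x+\sum_{i=1}^kh(x,\xi_i)\Big\}.$$

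We show by induction on $k$ that

$$\mathbb E\,e^{\theta V_k(u)}\le\rho^kW(u)\qquad\text{for all }u\in\mathbb R^p.\tag{10}$$

The case $k=0$ is the first inequality in (8). Suppose (10) holds for $k$. Let $y$ be the first point, in a fixed ordering of $T$, that attains $V_k(u)$. Both $y$ and the function $V_k$ are determined by $\xi_1,\dots,\xi_k$, which are independent of $a:=\xi_{k+1}$. Since $g$ is 1-Lipschitz, Proposition 1 applies to $h(\cdot,a)$, with $A$ the expression in braces above. By convexity of the exponential,

$$e^{\theta V_{k+1}(u)}\le\tfrac12e^{\theta V_k(u)}e^{2\theta h(y,a)}+\tfrac14e^{\theta V_k(u+4a)}+\tfrac14e^{\theta V_k(u-4a)}.$$

For the first term, condition on $\xi_1,\dots,\xi_k$. Convexity gives $e^{2\theta t}\le c+st/2$ on $[-2,2]$, since equality holds at both endpoints. Because $y\in\mathcal B$, the conditional mean of $e^{2\theta h(y,a)}$ is at most $c-\delta s/2$. By (10), the first term therefore has expectation at most $\tfrac12(c-\delta s/2)\rho^kW(u)$.

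For the other two terms, condition on $a$ instead. By (10) at $u\pm4a$ and the second inequality in (8), their sum has expectation at most $\tfrac12c\rho^kW(u)$. The two bounds add up to $\rho^{k+1}W(u)$, which completes the induction.

Now take $k=n$ and $u=0$, and let $T$ increase to a countable dense subset of $\mathcal B$. Since $h$ is continuous in $x$, monotone convergence gives $\mathbb E\,e^{\theta Z}\le\rho^nW(0)$, where $Z=\sup_{x\in\mathcal B}n\big(F_n(x^*)-F_n(x)\big)$. If $\hat x_n\in\mathcal B$, then $Z\ge0$. Thus

$$\mathbb P(\hat x_n\in\mathcal B)\le\mathbb E\,e^{\theta Z}\le W(0)\big(1-\delta^2/16\big)^{n/2}\le2p\,e^{-n\delta^2/32}.\qquad\square$$

The $\ell_1$ geometry entered only through the bound $|\xi^{\mathsf T}x|\le1$ and the two properties (8). The dimension entered only through the initial value $W(0)=2p$, which explains why the sample bound is logarithmic in $p$.

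## 4. Further bounds

The proof of (5) is complete. We next use the same potential to estimate the Rademacher complexity, and then change the potential to treat matrices.

### 4.1. Explicit bounds for Rademacher complexities

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the sample, and define

$$\mathcal R_n^+[f]=\mathbb E\sup_{x\in\mathcal X}\frac1n\sum_{i=1}^n\epsilon_if(x,\xi_i),\qquad \mathcal R_n[f]=\mathbb E\sup_{x\in\mathcal X}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x,\xi_i)\Big|.$$

In [4, Proposition 4], the bound $\lambda LC\sqrt{2\log(2p)/n}$ is stated for $\mathcal R_n[f]$. This cannot hold for every Lipschitz $g$: the choice $g(t)=t+m$ gives $\mathcal R_1[f]\ge m-\lambda C$ with $m$ arbitrarily large. The contraction lemma cited there [15, Lemma 26.9] concerns $\mathcal R_n^+[f]$, which is unchanged when a constant is added to $g$. We prove the stated bound for $\mathcal R_n^+[f]$, together with a version for $\mathcal R_n[f]$. The argument is a form of the classical contraction argument [11,14].

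**Proposition 3.** *For the model (4), we have $\mathcal R_n^+[f]\le\lambda LC\sqrt{2\log(2p)/n}$. If $g(0)=0$, then also $\mathcal R_n[f]\le\lambda LC\sqrt{2\log(4p)/n}$.*

**Proof.** We may assume $g(0)=0$ in both claims. Condition on the sample, fix $\theta>0$ and a finite nonempty set $T\subseteq\mathcal X$, and put

$$U_k(u)=\max_{x\in T}\Big\{u^{\mathsf T}x+\sum_{i=1}^k\epsilon_ig(\xi_i^{\mathsf T}x)\Big\}.$$

Given $\epsilon_1,\dots,\epsilon_k$, let $a_\pm$ be the values of $e^{\theta U_{k+1}(u)}$ for $\epsilon_{k+1}=\pm1$, and let $b_\pm=e^{\theta U_k(u\pm\xi_{k+1})}$. The Lipschitz property and (6), applied to the maximizers defining $a_+$ and $a_-$, give $a_+a_-\le b_+b_-$. Since $|g(t)|\le|t|$, we also have $a_\pm\le b:=\max\{b_+,b_-\}$. Expanding $(b-a_+)(b-a_-)\ge0$ yields

$$a_++a_-\le b+a_+a_-/b\le b_++b_-.$$

Induction and (8) now give $\mathbb E\,e^{\theta U_k(u)}\le(\cosh\theta)^kW(u)$ for all $u$. Let $T$ increase to a countable dense subset of $\mathcal X$, and use $\cosh\theta\le e^{\theta^2/2}$. Then $M(\epsilon)=\sup_{x\in\mathcal X}\sum_i\epsilon_ig(\xi_i^{\mathsf T}x)$ satisfies $\mathbb E\,e^{\theta M}\le2p\,e^{n\theta^2/2}$. By Jensen's inequality,

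$$\mathbb EM\le\frac{\log2p}{\theta}+\frac{n\theta}2,$$

and $\theta=\sqrt{2\log(2p)/n}$ gives the first claim. The supremum with absolute values equals $\max\{M(\epsilon),M(-\epsilon)\}$. Its exponential moment is at most $4p\,e^{n\theta^2/2}$, so the second claim follows in the same way. □

### 4.2. Explicit bounds for matrix optimization

Write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_2$ for the spectral norm. We use two standard facts from [3]. The first is the duality bound $|\operatorname{tr}(U^{\mathsf T}X)|\le\|U\|_2\|X\|_*$. The second is the Golden–Thompson inequality, $\operatorname{tr}e^{H+K}\le\operatorname{tr}(e^He^K)$ for real symmetric $H$ and $K$. The use of this inequality and of symmetric dilations comes from the literature on matrix concentration [1,19]; see also [5].

**Proposition 4.** *Let $f(X,\xi)=g(\operatorname{tr}(\xi^{\mathsf T}X))$ with $g$ an $L$-Lipschitz function. Suppose that $\mathcal X\subseteq\{X\in\mathbb R^{p\times q}:\|X\|_*\le\lambda\}$ and that $\|\xi\|_2\le C$ on $\Xi$. Then (3) holds whenever*

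$$n\ge\Big(\frac{4\lambda LC}{\delta}\Big)^2\Big(2\log\frac2\alpha+2\log\min\{p,q\}\Big).$$

**Proof.** By transposing, we may assume $q\le p$. Let $\sigma_1(U),\dots,\sigma_q(U)$ be the singular values of $U\in\mathbb R^{p\times q}$. The matrix

$$D(U)=\begin{pmatrix}0&U\\U^{\mathsf T}&0\end{pmatrix}$$

has eigenvalues $\pm\sigma_j(U)$ and $p-q$ further zeros. Define

$$W(U)=2\sum_{j=1}^q\cosh(\theta\sigma_j(U))=\operatorname{tr}e^{\theta D(U)}-(p-q).$$

For the trace inner product, duality gives both $|\operatorname{tr}(\xi^{\mathsf T}X)|\le1$ and the first inequality in (8).

For the second inequality, put $H=\theta D(U)$, $K=\theta tD(\xi)$ and $\gamma=\cosh\theta t$. The matrix $\cosh K$ is block diagonal, while $\sinh H$ has zero diagonal blocks, so $\operatorname{tr}(\sinh H\cosh K)=0$. Moreover $\cosh H-I\succeq0$ and $\cosh K\preceq\gamma I$. The Golden–Thompson inequality therefore gives

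$$\begin{aligned}
\tfrac12\big(\operatorname{tr}e^{H+K}+\operatorname{tr}e^{H-K}\big)&\le\operatorname{tr}(e^H\cosh K)\\
&=\operatorname{tr}\big((\cosh H-I)\cosh K\big)+\operatorname{tr}\cosh K\\
&\le\gamma\big(W(U)-2q\big)+2q\gamma+(p-q).
\end{aligned}$$

Subtracting $p-q$ proves the second inequality in (8). The proof of Proposition 2 now applies with $W(0)=2q$, and gives (9) with $2q$ in place of $2p$. □

This recovers the sample bound of [4, Proposition 6], with the coefficient of $\log\min\{p,q\}$ reduced from 3 to 2. The bounds for sparse and low-rank solutions [4, Corollaries 3 and 4] follow as in that paper, by adding a norm constraint that the optimal solution satisfies.
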